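\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}

\title{Local Optima of Mean-Variance Markov Decision Processes with Storage and Abandonment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies how much is lost when mean-variance policy iteration stops at a local optimum in a storage system whose output may be abandoned. The objective is the steady state mean of the output minus $\beta$ times its variance, and energy is scheduled in multiples of a step $\Delta$. We prove that, if $\beta\Delta<1$, every policy at which the iteration can stop attains at least a fraction $1-\beta^2\Delta^2$ of the global optimum. The factor does not depend on the wind process, the capacities, or the initial policy. It is sharp for every battery size, and no positive factor exists when $\beta\Delta\geq1$. The guarantee covers any number of reservoirs in series and any flow network with two stores. For flow networks with three stores, no positive factor exists for any $\beta$. For a single battery, we further show that one short chain of nested policies contains a global optimum for every $\beta$, and we compute the chain with a number of arithmetic operations polynomial in the numbers of states and actions. Finally, exactly solved examples illustrate the results.
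\end{abstract}

\section{Introduction}

In a Markov decision process (MDP), the steady state variance of the reward measures how much the reward fluctuates during operation. It is a natural measure of power quality when the reward is the output of a wind farm. Maximizing the mean minus $\beta$ times the variance is not a standard MDP, since the penalty at each stage depends on the mean of the whole policy. The problem can have local optima that are not global.

One line of research seeks the global optimum through state-action frequencies and parametric linear programming \citep{Filar89,Huang94,Sobel94}. More recently, \citet{XiaMa23} search over a pseudo mean and discard dominated policies. Their algorithm is exact, with a worst-case bound of $2|\mathcal D|+1$ standard MDPs, where $\mathcal D$ is the exponentially large set of deterministic policies.

A second line keeps the form of policy iteration. \citet{Xia16,Xia20} freezes the current mean, makes one improvement step, and repeats. Related algorithms are developed by \citet{Zhang21} and \citet{Ma22}. \citet{Xia20} obtains global convergence when all policies have the same mean, as for a wind farm with a battery where no wind is abandoned. When abandonment is allowed, this condition fails. The experiments of that paper then find two different local optima at $\beta=1$ and only one at the other weights tested. For accumulated rewards over a finite horizon, \citet{XiaYu25} give a sufficient condition for global convergence that covers portfolio selection, while their inventory example again has local optima.

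These observations suggest a question. \emph{How bad can a local optimum of the storage problem be, and is there anything special about $\beta=1$?} The performance difference formula bounds the loss by $\beta$ times the squared difference between the current mean and the optimal mean. This difference is unknown and may grow with the size of the plant. We know of no earlier bound on the relative loss of all local optima.

In this paper, we determine the worst relative loss exactly. With energy in integer units, as in \citet{Xia20}, every policy at which the iteration stops has value at least $(1-\beta^2)J^*$ when $\beta<1$, where $J^*$ is the global optimum (Theorem~\ref{th:main}). The constant is sharp, and $\beta=1$ is precisely the weight at which every positive guarantee is lost (Theorem~\ref{th:sharp}). The same guarantee holds in arbitrary flow networks with two stores, whereas three stores admit arbitrarily bad local optima at every weight (Theorem~\ref{th:three}). For one battery, we replace the exponential bound for exact optimization by a polynomial one, and solve the problem for all weights at once (Theorem~\ref{th:algo}).

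Several of our tools come from earlier work. The reduction to a quadratic target is the embedding of \citet{Li00} and the pseudo mean of \citet{Xia16}. Integrality of optimal policies under expected costs is proved for single-stage and assembly inventory systems by \citet{Chen14}, and is shown to fail for stochastic distribution systems by \citet{Bo17}. Our rounding lemma is a steady state result of this kind, based on the threshold rounding of discrete convex analysis \citep{Murota03}. Our algorithm is similar in spirit to index computations for restless bandits \citep{Whittle88,Nino01}. The main new step is to turn integrality into a sharp global bound for the mean-variance objective.

Section~\ref{sec:model} formulates the model. Section~\ref{sec:result} proves the guarantee and shows its limits. Section~\ref{sec:algo} develops the exact algorithm, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

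\section{Problem Formulation}\label{sec:model}

The weather $X_t$ is an uncontrolled irreducible Markov chain on a finite set $\mathcal X$, with transition matrix $P$. The physical constraints of one period are given by a bounded polytope
\[
Q(x):=\{v:\ \bm l(x)\leq Mv\leq \bm u(x)\},\qquad x\in\mathcal X,
\]
where $\bm l(x)$ and $\bm u(x)$ are integer vectors. Linear maps $s=(s_1,\dots,s_n)$ and $s'=(s'_1,\dots,s'_n)$ give the storage levels before and after the period. A linear form $\rho$, nonnegative on every $Q(x)$, gives the power available for delivery.

At state $(x,b)$, an action consists of an integer point $v\in Q(x)$ with $s(v)=b$ and an integer \emph{output} $y$ with $0\leq y\leq\rho(v)$. The reward is $y$, and the amount $\rho(v)-y$ is abandoned. The next state is $(x',s'(v))$ with probability $P(x,x')$. Actions that can lead to a state with no feasible action are deleted recursively, and we suppose that some state remains. Except in Theorem~\ref{th:three}, we make the following assumption.

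\begin{assumption}\label{as:tu}
The matrix $M$ is totally unimodular. On every $Q(x)$, each of the forms $\rho$, $s_i$, $s'_i$, $s_i-s_j$, and $s'_i-s'_j$, $i\neq j$, agrees up to sign with a row of $M$.
\end{assumption}

Rows with redundant bounds may be included in $M$. Recall that a matrix is totally unimodular if each row is a coordinate or a difference of two coordinates. So is a node-arc incidence matrix stacked on an identity matrix. Hence the following systems satisfy Assumption~\ref{as:tu}.

\emph{One battery.} The wind power is an integer $w(x)\geq0$, the capacity is $B$, and the power limit is $C$. The constraints are
\begin{equation}\label{eq:battery}
0\leq b,b'\leq B,\qquad |b-b'|\leq C,\qquad \rho=w(x)+b-b'\geq0.
\end{equation}
Take $v=(b,b',o)$ with $o-b=w(x)$ and $\rho=o-b'$. In \citet[Section~5.2]{Xia20}, the controller chooses only $y$, and the battery follows the rule $b'=\min\{B,b+C,b+w(x)-y\}$. By induction, this rule can reproduce any feasible output sequence of \eqref{eq:battery} with a battery level that is never lower. The two versions therefore have the same steady state output distributions, and our results apply to both.

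\emph{Reservoirs in series.} Inflow enters the first of $n$ reservoirs, each reservoir releases into the next, and the last supplies the grid. Let $s_i$ be the total content of the first $i$ reservoirs. Write the accepted inflow as $-v_0$ and the release of reservoir $i$ as $s_i-v_i$. Then $s_i'=v_i-v_0$ and $\rho=s_n-v_n$. Limits on inflow, contents, and releases are bounds on coordinates or differences.

\emph{Flow networks with two stores.} In each period, an integer flow is chosen in a network whose lower and upper arc bounds depend on the weather. An outside node supplies generation and absorbs loads and spill, and $\rho$ is the flow on a designated grid arc into this node. Store $i$ injects $b_i$ at one node and withdraws $b_i'$ at the same or another node. With two stores, let an arc carry $b_1+b_2$ from the outside node to a new node where it splits, and merge $b_1',b_2'$ in the same way. The flow is then a circulation, and we take $s=(b_1,b_1+b_2)$.

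A \emph{steady state} is a stationary state-action distribution of a possibly randomized stationary policy. Working with steady states avoids any ergodicity assumption on the controlled chain. We refer to a steady state by its random output $Y$ and define
\[
J(Y):=\E Y-\beta\operatorname{Var}(Y),\qquad J^*:=\max_Y J(Y),\qquad \alpha:=\frac1{2\beta},
\]
where $\beta>0$. Expanding the squares shows that, for every steady state $W$ and every $z\in\mathbb R$,
\begin{equation}\label{eq:target}
J(W)/\beta=2\alpha z-\alpha^2-\E(W-z)^2+(z-\alpha-\E W)^2.
\end{equation}

At a policy with mean $\mu$, Algorithm~1 of \citet{Xia20} uses the reward $y-\beta(y-\mu)^2$. This is an increasing affine function of $2zy-y^2$, where $z=\mu+\alpha$. The policy passes the \emph{stopping test} if it attains the maximum in the average reward optimality equation for this reward. Averaging that equation over another steady state cancels the potentials and gives the following property.

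\begin{definition}\label{def:terminal}
A steady state $Y$ is terminal if, with $z=\E Y+\alpha$, we have $\E(Y-z)^2\leq\E(W-z)^2$ for every steady state $W$.
\end{definition}

Every local maximum of $J$ over the polytope of steady states is also terminal. Indeed, along a segment starting at $Y$, the last term of \eqref{eq:target} is of second order.

\section{Sensitivity-Based Bounds}\label{sec:result}

The usual derivative compares two policies by mixing their action probabilities. We obtain more information by averaging their physical decisions and rounding the result.

\subsection{Performance Derivative along Rounded Decisions}

\begin{lemma}\label{lem:round}
Any two steady states $Y$ and $W$ have a coupling with the following property. For every $\epsilon\in[0,1]$, there is a steady state whose available power $\hat\rho$ satisfies
\[
\E\,U(\hat\rho)\geq\E\,U\big(Y+\epsilon(W-Y)\big)
\]
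for every nondecreasing $U:[0,\infty)\to\mathbb R$ that is linear between consecutive integers.
\end{lemma}

\begin{proof}
Both steady states have the same weather marginal, since $P$ is irreducible. Run their policies on a common weather path, each started from its own stationary distribution, and take a limit point of the time-averaged joint distributions. This gives a weather $X$, actions $(V,Y)$ and $(\tilde V,W)$ with the required marginals, and a next weather $X'$ with conditional distribution $P(X,\cdot)$ given all these variables. Moreover, $(X',s'(V),s'(\tilde V))$ has the distribution of $(X,s(V),s(\tilde V))$. Thus $\bar V:=(1-\epsilon)V+\epsilon\tilde V$ belongs to $Q(X)$, and
\begin{equation}\label{eq:balance}
(X',s'(\bar V))\ \stackrel{d}{=}\ (X,s(\bar V)).
\end{equation}

For $\bar v\in Q(x)$, the polytope $\{v:\lfloor M\bar v\rfloor\leq Mv\leq\lceil M\bar v\rceil\}$ contains $\bar v$ and lies in $Q(x)$. A polytope defined by a totally unimodular matrix and integer bounds has integer vertices \citep{Hoffman56}. Using independent randomness, we can therefore draw an integer point $\hat V$ of this polytope with conditional mean $\bar V$.

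We claim that the conditional distribution of $s(\hat V)$ depends only on $\bar b=s(\bar V)$. Let $f_i$ be the fractional part of $\bar b_i$. By Assumption~\ref{as:tu}, $e_i:=s_i(\hat V)-\lfloor\bar b_i\rfloor$ belongs to $\{0,1\}$ and has conditional mean $f_i$. If $f_i\geq f_j$, then
\[
s_i(\hat V)-s_j(\hat V)\geq\lfloor\bar b_i-\bar b_j\rfloor=\lfloor\bar b_i\rfloor-\lfloor\bar b_j\rfloor,
\]
so $e_i\geq e_j$. The events $\{e_i=1\}$ are nested and have prescribed probabilities, which determines their joint distribution. The same distribution describes $s'(\hat V)$ when $s'(\bar V)=\bar b$. Hence \eqref{eq:balance} also holds for $\hat V$, and $\hat V$ defines a steady state with any admissible choice of output. In particular, it uses no deleted action.

Finally, $\hat\rho=\rho(\hat V)$ is the floor or the ceiling of its conditional mean $\rho(\bar V)$. Therefore $\E U(\hat\rho)=\E U(\rho(\bar V))$. Since $\rho(\bar V)\geq(1-\epsilon)Y+\epsilon W$, the lemma follows.
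\end{proof}

For integers $j\geq0$, define $U_z(j):=\max\{2zy-y^2:y=0,\dots,j\}$, and interpolate linearly. The slope of $U_z$ on $[j-1,j]$ is
\begin{equation}\label{eq:slope}
c_z(j):=(2z-2j+1)^+.
\end{equation}
Applying Lemma~\ref{lem:round} to this function gives a necessary condition for terminal steady states. We write $D^+=\max(D,0)$ and $D^-=\max(-D,0)$.

\begin{lemma}\label{lem:first}
Let $Y$ be terminal, $z=\E Y+\alpha$, and $\zeta=z-\frac12$. Couple any steady state $W$ with $Y$ as in Lemma~\ref{lem:round}, and put $D=W-Y$. Then $Y\leq\zeta+1$ almost surely, and
\begin{equation}\label{eq:first}
\E\big[(\zeta-Y)^+D^+-(\zeta+1-Y)D^-\big]\leq0.
\end{equation}
\end{lemma}

\begin{proof}
In the rounded steady state, deliver an output that attains $U_z(\hat\rho)$. Definition~\ref{def:terminal} gives
\[
\E U_z(Y+\epsilon D)\leq\E[2zY-Y^2]\leq\E U_z(Y).
\]
At $\epsilon=0$, this forces $U_z(Y)=2zY-Y^2$ almost surely. Since $z>0$, it follows that $Y\leq\zeta+1$. By \eqref{eq:slope}, the right slope of $U_z$ at $Y$ is $2(\zeta-Y)^+$, and its left slope at $Y\geq1$ is $2(\zeta+1-Y)$. Taking the right derivative at $\epsilon=0$ gives \eqref{eq:first}.
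\end{proof}

\subsection{Performance Difference from the Global Optimum}

Keep the notation of Lemma~\ref{lem:first}, and let $\mu=\E Y$ and $\delta=\E D$. By \eqref{eq:target}, the difference formula of \citet{Xia20} takes the form
\begin{equation}\label{eq:diff}
\frac{J(W)-J(Y)}\beta=\E\big[2(z-Y)D-D^2\big]+\delta^2.
\end{equation}
The stopping test only says that the expectation is nonpositive. We now use \eqref{eq:first} to control the square term as well.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:tu} hold, and let $Y$ be terminal.
\begin{enumerate}
\item[(a)] For any $\beta>0$, if $\zeta>0$ and $\omega:=\E[\min(Y,\zeta)]/\zeta<1$, then
\begin{equation}\label{eq:certificate}
J^*-J(Y)\leq\frac\beta4\cdot\frac{\omega}{1-\omega}.
\end{equation}
\item[(b)] If $\beta<1$, then
\begin{equation}\label{eq:ratio}
J(Y)\geq(1-\beta^2)J^*.
\end{equation}
\end{enumerate}
\end{theorem}

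\begin{proof}
First, we prove (a). Put $\Theta=\min(Y,\zeta)/\zeta\in[0,1]$ and $m=|D|$. For a constant $t\geq0$, define
\[
\Psi:=2(z-Y)D-D^2+2\delta D-2t\big[(\zeta-Y)^+D^+-(\zeta+1-Y)D^-\big].
\]
By \eqref{eq:first} and \eqref{eq:diff}, we have $(J(W)-J(Y))/\beta\leq\E\Psi-\delta^2$. Collecting terms gives $\Psi=2m\Lambda-m(m-1)$, where
\[
\Lambda=\begin{cases}
(\zeta-Y)+\delta-t(\zeta-Y)^+,&D\geq0,\\
(t-1)(\zeta+1-Y)-\delta,&D<0.
\end{cases}
\]
We choose $t$ so that $\Lambda\leq\Theta|\delta|$ almost surely.

If $\delta\geq0$, take $t=1+\delta/\zeta$. For $D\geq0$,
\[
\Lambda\leq\delta-\frac\delta\zeta(\zeta-Y)^+=\Theta\delta.
\]
For $D<0$, we have $Y\geq1$ because $W\geq0$, and hence $\Lambda=\delta(1-Y)/\zeta\leq0$.

If $\delta<0$, take $t=1-|\delta|/(\zeta+1)$, which is positive because $|\delta|\leq\mu<\zeta+1$. For $D\geq0$, we have $\Lambda\leq(1-t)(\zeta-Y)-|\delta|\leq0$. For $D<0$, the bound $Y\leq\zeta+1$ gives
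\[
\Lambda=|\delta|\frac{Y}{\zeta+1}\leq\Theta|\delta|.
\]

Since $m$ is an integer, $m(m-1)\geq0$. In every case, therefore,
\[
\Psi\leq\Theta\big[2m|\delta|-m(m-1)\big]\leq\Theta\big(|\delta|+\tfrac12\big)^2.
\]
Taking expectations and maximizing over $|\delta|$, we obtain
\[
\frac{J(W)-J(Y)}\beta\leq\omega\big(|\delta|+\tfrac12\big)^2-\delta^2\leq\frac{\omega}{4(1-\omega)}.
\]

Second, we prove (b). Now $\alpha>\frac12$, so $\zeta>\mu\geq0$ and $\omega<1$. Put $Z=(Y-\zeta)^+$ and $e=\E Z$. We have $Y=\zeta\Theta+Z$ and $0\leq Z\leq\Theta\leq1$. Thus $e\leq\omega$, and
\[
\zeta(1-\omega)=\alpha-\tfrac12+e,\qquad \E Y^2\leq\zeta^2\omega+(2\zeta+1)e.
\]
Since $J(Y)/\beta=z^2-\alpha^2-\E Y^2$, it follows that
\begin{align*}
\frac{J(Y)}\beta+\alpha^2-\frac14
&\geq\zeta^2(1-\omega)+\zeta(1-2e)-e
=\zeta\big(\alpha+\tfrac12-e\big)-e\\
&=\frac{\alpha^2-\frac14+e(1-e)}{1-\omega}-e
\ \geq\ \frac{\alpha^2-\frac14}{1-\omega}.
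\end{align*}
Hence $J(Y)/\beta\geq(\alpha^2-\frac14)\omega/(1-\omega)$. Combining this with \eqref{eq:certificate} gives
\[
J^*-J(Y)\leq\frac{J(Y)}{4\alpha^2-1}=\frac{\beta^2}{1-\beta^2}J(Y),
\]
which is \eqref{eq:ratio}.
\end{proof}

\noindent\textbf{Remark~1.} If all quantities are multiples of $\Delta$, dividing by $\Delta$ replaces $\beta$ by $\beta\Delta$. The guarantee becomes $1-\beta^2\Delta^2$. Thus the loss at a local optimum is an effect of the discretization, and its relative size vanishes at least quadratically as the grid is refined. The bound \eqref{eq:certificate} needs only the output distribution of the policy found.

\subsection{Sharpness and the Number of Stores}

The next theorem shows that \eqref{eq:ratio} cannot be improved, even for a two-state wind process.

\begin{theorem}\label{th:sharp}
Fix integers $1\leq C\leq B$ and numbers $\beta,\varepsilon>0$. For the battery \eqref{eq:battery}, there are a two-state wind process with $J^*>0$ and a unichain policy that passes the stopping test and has
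\[
J\leq\big((1-\beta^2)^++\varepsilon\big)J^*.
\]
No steady state with a sufficiently close mean is better than this policy.
\end{theorem}

\begin{proof}
Let the wind be $0$ or $H$. In each period it stays unchanged with probability $1-\gamma$. Otherwise it is redrawn, and equals $0$ with probability $p$. Delivering an integer $k\leq H$ in windy periods and nothing in calm periods gives $J=\beta G_k$, where
\[
G_k:=k(1-p)(2\alpha-kp).
\]
Take $k=\lfloor(\alpha-\frac12)^+/p\rfloor+1$ and $k'=\lfloor\alpha/p\rfloor$. As $p\to0$, the ratio $G_k/G_{k'}$ tends to $(1-\beta^2)^+$. Fix $p$ so small that $|\alpha-kp|<\frac12$, $G_{k'}>0$, and the ratio is less than $(1-\beta^2)^++\varepsilon$. Set $H=\max(k,k')+C$.

By \eqref{eq:target}, the function $\Phi_\gamma(z):=2\alpha z-\alpha^2-\min_W\E(W-z)^2$ is the upper envelope of the parabolas $J(W)/\beta-(z-\alpha-\E W)^2$. A calm spell delivers at most $B$ units in total, and such spells begin at rate at most $\gamma$. Hence, for $0\leq z\leq H$,
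\[
0\leq\Phi_\gamma(z)-\Phi_0(z)\leq2zB\gamma,
\]
where
\[
\Phi_0(z):=2\alpha z-\alpha^2-pz^2-(1-p)\operatorname{dist}(z,\mathbb Z)^2.
\]
The function $\Phi_0$ has a strict local maximum of value $G_k$ at $k+\alpha-kp\in(k-\frac12,k+\frac12)$. As $\gamma\to0$, the functions $\Phi_\gamma$ therefore have local maximizers $z_\gamma$ converging to this point.

Take the policy $d_{z_\gamma}$ of Lemma~\ref{lem:marginal} below, whose proof is independent of this theorem. It attains the maximum in the optimality equation for the target $z_\gamma$. It delivers at most $k$ and charges as fast as possible in windy periods, so it is unichain. Its parabola lies below $\Phi_\gamma$ and touches it at the local maximizer $z_\gamma$. The parabola must then peak at $z_\gamma$, so the mean of the policy is $z_\gamma-\alpha$ and the stopping test is passed.

The value of this policy is $\beta\Phi_\gamma(z_\gamma)\to\beta G_k$, whereas $J^*\geq\beta G_{k'}$. The last assertion follows from $J(W)\leq\beta\Phi_\gamma(\E W+\alpha)$.
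\end{proof}

With three stores, each period is still a network flow problem. However, the distribution of the rounded levels need not be determined by their means, so Lemma~\ref{lem:round} is unavailable. The guarantee then fails completely.

\begin{theorem}\label{th:three}
For all $\beta,\varepsilon>0$, there are a flow network with three stores and a unichain policy that passes the stopping test and has $0<J\leq\varepsilon J^*$.
\end{theorem}

\begin{proof}
Fix an integer $\kappa\geq1$ with $2^{-\kappa}<\varepsilon$. For a large integer $\ell$, put $y_0=2^\ell$, $H=2^\kappa y_0$, and $L=\lfloor y_0^2/(2\alpha^2)\rfloor$. The stores have capacity $H$. A clock runs through a cycle of $L$ tasks, each labeled by a number $m$. Each period is independently an \emph{audit} of type $1$ or $2$, with probability $1/L$ for each type. Otherwise the current task is performed and the clock advances. The weather records the clock and the type of period.

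To \emph{refill} a store means to spill any unused content and recharge it from outside to a level of the controller's choice. The rules are as follows, with $\rho=y_0$ supplied from outside unless stated otherwise.
\begin{itemize}
\item \emph{Audit of type $i$.} Stores $i$ and $3$ are emptied into a load that takes exactly $m$ units, and are refilled. The remaining store keeps its content.
\item \emph{Reset} (the first task, $m=H$). All stores are refilled.
\item \emph{Doubling} ($\ell+\kappa$ tasks, $m=1,2,4,\dots,H/2$). Store $2$ is emptied into store $1$. Stores $2$ and $3$ are refilled.
\item \emph{Shortage} (one task, $m=y_0$, just before the doubling with this label). Store $1$ keeps its content. Store $3$ alone feeds the grid arc, so $\rho=b_3$. Stores $2$ and $3$ are refilled.
\item \emph{Surplus} (all remaining tasks, $m=H$). Store $1$ keeps its content. Store $2$ adds to the grid arc, so $\rho=y_0+b_2$. Stores $2$ and $3$ are refilled.
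\end{itemize}
All rules are realized in one network by setting the bounds of unused arcs to zero.

Either audit may come next. Thus an action must leave levels $(h,h,m-h)$ for some $h$, where $m$ is the label of the next period. Such levels can always be maintained. After a reset we have $m=1$, so $h\in\{0,1\}$, and the rules preserve $h/m$ until the next reset. Apart from abandonment, the only decision is therefore to have $h=0$ or $h=m$ for a whole cycle.

Consider the policy that chooses $h=0$ and, at every state, delivers a feasible output nearest to $z=y_0+\alpha$. It is unichain with constant steady state output $y_0$, so $J=y_0$. The expected length of a cycle is $L/(1-2/L)\leq2L$. With $h=0$, the expected sum of $(y-z)^2$ until the next reset is at most $2L\alpha^2\leq y_0^2$. With $h=m$, the shortage alone contributes $z^2>y_0^2$. Hence the policy passes the stopping test.

Now choose $h=m$ and abandon nothing. The output equals $y_0+H$ except in a fraction $\phi\leq(\ell+\kappa+4)/L$ of the periods. Therefore
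\[
J^*\geq(1-\phi)(y_0+H)-\beta\phi(y_0+H)^2=(1+2^\kappa)y_0-O(\ell).
\]
Taking $\ell$ large proves the theorem.
\end{proof}

\section{Optimization Algorithm}\label{sec:algo}

By Theorem~\ref{th:sharp}, policy iteration has no positive guarantee when $\beta\geq1$. For the battery \eqref{eq:battery} with $1\leq C\leq B$, we now find the global optimum by increasing the target $z$ from zero. Let
\[
K:=C+\max_xw(x),\qquad S:=|\mathcal X|(B+1),\qquad N:=K+2|\mathcal X|BC.
\]

At state $(x,b)$, the power limit prevents $w_-(x):=(w(x)-C)^+$ units from being stored. The other
\[
R(x,b):=b+\min\{w(x),C\}
\]
units are divided between \emph{output positions} $j=w_-(x)+1,\dots,w(x)+C$ and \emph{storage slots} $i=1,\dots,B$, each filled in increasing order. Then $b'$ is the number of filled slots, and $\rho$ is $w_-(x)$ plus the number of filled positions.

For a function $\lambda$ on $\mathcal X\times\{1,\dots,B\}$, write $P\lambda(x,i)=\sum_{x'}P(x,x')\lambda(x',i)$. Give position $j$ the value $c_z(j)$ and slot $i$ the value $P\lambda(x,i)$. Let $T_z\lambda(x,b)$ be the $R(x,b)$th largest of these values, and define the \emph{marginal potential} $\lambda_z:=\lim_{r\to\infty}T_z^r0$.

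We rank positions and slots in their natural orders, and merge the two lists by the rule
\begin{equation}\label{eq:rank}
\text{position $j$ precedes slot $i$}\quad\Longleftrightarrow\quad 2z-2j+1\geq P\lambda_z(x,i).
\end{equation}
The policy $d_z$ fills the first $R(x,b)$ places and delivers $y=\min\{\rho,k_z\}$, where $k_z:=\min\{\lfloor z+\frac12\rfloor,K\}$.

\begin{lemma}\label{lem:marginal}
The following statements hold for $0\leq z\leq z'$.
\begin{enumerate}
\item[(a)] The limit $\lambda_z$ exists, satisfies $T_z\lambda_z=\lambda_z$, and is nonincreasing in $b$. It is the least nonnegative solution of $T_z\lambda\leq\lambda$, and $0\leq\lambda_{z'}-\lambda_z\leq2(z'-z)$.
\item[(b)] The policy $d_z$ attains the maximum in the average reward optimality equation for $2zy-y^2$. It abandons power only when $b'=\min\{B,b+C\}$.
\item[(c)] If a position precedes a slot at $z$, it also does so at $z'$. At every state, $d_{z'}$ delivers no less and stores no more than $d_z$.
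\end{enumerate}
\end{lemma}

\begin{proof}
An order statistic is continuous and monotone, and commutes with adding a constant to all entries. Hence $T_z^r0$ increases, is bounded by $c_z(1)$, and converges to a fixed point below every nonnegative solution of $T_z\lambda\leq\lambda$. It is nonincreasing in $b$ because $R(x,b)$ increases with $b$. The inequalities $0\leq c_{z'}-c_z\leq2(z'-z)$ pass to the iterates by induction. This proves (a).

By (a), the rule \eqref{eq:rank} merges the two lists in nonincreasing order of value. Put $\hat g(x,b)=\sum_{i\leq b}\lambda_z(x,i)$. The quantity
\[
U_z(\rho)+\sum_{x'}P(x,x')\hat g(x',b')
\]
is $U_z(w_-(x))$ plus the total value of the filled places. It is therefore maximized by $d_z$, whose output attains $U_z(\rho)$. The increment of the maximum from $b-1$ to $b$ is $T_z\lambda_z(x,b)=\lambda_z(x,b)$. So the maximum equals $h(x)+\hat g(x,b)$, where $h(x)$ is its value at $b=0$.

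Since $P$ is irreducible, the Poisson equation $\eta+g_0=h+Pg_0$ has a solution with $\eta$ constant. Then $g_0+\hat g$ solves the optimality equation with gain $\eta$. If power is abandoned, either no position is filled and $b'=b+C$, or a position $j>k_z$ is filled. Such a position follows every slot, so $b'=B$. This proves (b).

Finally, $2z-P\lambda_z(x,i)$ is nondecreasing in $z$ by (a), and so is $k_z$. This proves (c).
\end{proof}

To compute how $\lambda_z$ changes, we follow a marginal unit of energy. From $(x,b)$, look at the place of rank $R(x,b)$. If it is slot $i$, the unit moves to $(x',i)$ with probability $P(x,x')$. If it is position $j$, the unit stops and earns $c_z(j)$. Let $q_z(x,b)$ be the probability that it stops at a position $j\leq k_z$.

\begin{lemma}\label{lem:affine}
On an interval where the ranking and $k_z$ are constant, $\lambda_z$ is affine in $z$ with slope $2q_z$.
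\end{lemma}

\begin{proof}
It suffices to show that $\lambda_z$ is the expected earning of the marginal unit, where a unit that never stops earns zero. The identity $\lambda_z=T_z\lambda_z$ is the corresponding first-step equation. So we only need to show that $\lambda_z$ vanishes on every closed communicating class $\Gamma$ in which the unit does not stop.

On such a class, $\lambda_z$ is harmonic and hence equals a constant $\theta$. Suppose that $\theta>0$. For $(x,b_0)\in\Gamma$, the place of rank $R(x,b_0)$ is a slot $i$ of value $\theta$. By \eqref{eq:rank}, every position behind this slot has value strictly less than $\theta$. Choose $\theta'\in[0,\theta)$ that bounds all these values over $\Gamma$. Put $\tilde\lambda(x,b)=\min\{\lambda_z(x,b),\theta'\}$ if $(x,b_0)\in\Gamma$ for some $b_0\leq b$, and $\tilde\lambda=\lambda_z$ elsewhere.

Monotonicity gives $T_z\tilde\lambda\leq\lambda_z$. For $(x,b_0)$ and $i$ as above, all successors $(x',i)$ belong to $\Gamma$. Thus $P\tilde\lambda(x,i')\leq\theta'$ for all $i'\geq i$. Fewer than $R(x,b_0)$ places now have value above $\theta'$, so $T_z\tilde\lambda(x,b)\leq\theta'$ for $b\geq b_0$. We conclude that $T_z\tilde\lambda\leq\tilde\lambda$, which contradicts the minimality of $\lambda_z$.
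\end{proof}

The two lemmas lead to Algorithm~\ref{algo}.

\begin{algorithm}[htbp]
\caption{A sweep that finds a global optimum for every weight.}\label{algo}
\begin{algorithmic}[1]
\State set $z=0$ and $\lambda=0$;
\Loop
\State form the ranking \eqref{eq:rank} and the policy $d_z$, using $\lambda_z=\lambda$;
\State record $d_z$ with the mean and variance of one of its steady states;
\State compute the absorption probabilities $q_z$;
\State along the line $\lambda+2(z'-z)q_z$, find the least $z'>z$ at which the ranking or $k_{z'}$ changes, and stop if there is none;
\State set $\lambda:=\lambda+2(z'-z)q_z$ and $z:=z'$;
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:algo}
Algorithm~\ref{algo} records at most $N+1$ nested policies and uses $O(NS^3)$ arithmetic operations. For every $\beta>0$, one of the recorded steady states attains $J^*$.
\end{theorem}

\begin{proof}
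There are at most $2|\mathcal X|BC$ comparisons in \eqref{eq:rank}. By Lemma~\ref{lem:marginal}, each holds either nowhere or on a closed half-line of targets. The same is true of the $K$ conditions $k_z\geq j$. Hence $[0,\infty)$ splits into at most $N+1$ intervals, closed on the left, on which the ranking and $k_z$ are constant.

We have $\lambda_0=0$. By Lemma~\ref{lem:affine} and continuity, the line used by the algorithm equals $\lambda_{z'}$ up to and including the next endpoint. By induction, the algorithm visits exactly the left endpoints of these intervals. Each visit needs one absorption calculation and one stationary distribution, at a cost of $O(S^3)$.

Let $W$ be optimal for a given $\beta$, and put $z=\E W+\alpha>0$. The policy $d_z$ has been recorded. By Lemma~\ref{lem:marginal}(b), each of its steady states $Y$ satisfies $\E(Y-z)^2\leq\E(W-z)^2$. Now \eqref{eq:target} gives $J(Y)\geq J(W)=J^*$.
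\end{proof}

\noindent\textbf{Remark~2.} The example of \citet{Xia20} has $|\mathcal X|=6$, $B=5$, $C=2$, and $K=7$. With abandonment it has about $6\times10^{23}$ deterministic policies. Algorithm~\ref{algo} examines at most $128$ of them, whatever the wind transition matrix.

\section{Numerical Examples}\label{sec:examples}

\subsection{Without Battery}

Let $B=0$ and $\beta=\frac12$. The wind is independent over time, and equals $0$ with probability $\frac14$ and $7$ with probability $\frac34$. Capping the output at $k$ gives $J=3k(8-k)/32$. This steady state is terminal exactly when $2\leq k\leq6$. The global optimum is $\frac32$, at $k=4$. At $k=2$ and $k=6$ we have $J=\frac98$ and $\omega=\frac34$, so both \eqref{eq:certificate} and \eqref{eq:ratio} hold with equality. The worst case can therefore come from abandoning too much or too little.

\subsection{With Battery}

Let $B=C=1$. The wind is independent over time and takes the values $0,1,3$ with probabilities $\frac14,\frac14,\frac12$. Table~\ref{tab} lists the distinct policies of Algorithm~\ref{algo}. On $[\frac12,2]$ we have $P\lambda_z=(2z-1)/3$. It meets $2z-3$ at $z=2$, where the battery starts to discharge when the wind is $1$.

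\begin{table}[htbp]
\centering
\caption{The chain of policies. A star marks a terminal steady state.}\label{tab}
\begin{tabular}{cccll}
\toprule
Target $z$ & Mean & Variance & $J$ at $\beta=\frac12$ & $J$ at $\beta=1$\\
\midrule
$[0,1/2)$ & $0$ & $0$ & $0$ & $0^\star$\\
$[1/2,3/2)$ & $11/12$ & $11/144$ & $0.878$ & $0.840^\star$\\
$[3/2,2)$ & $17/12$ & $59/144$ & $1.212$ & $1.007^\star$\\
$[2,5/2)$ & $3/2$ & $1/2$ & $1.250^\star$ & $1.000^\star$\\
$[5/2,\infty)$ & $7/4$ & $15/16$ & $1.281^\star$ & $0.813$\\
\bottomrule
\end{tabular}
\end{table}

A row is terminal when its mean plus $\alpha$ lies in the closure of its interval. At $\beta=\frac12$, the worse terminal row attains $40/41$ of the optimum. At $\beta=1$, four rows are terminal, including the one that abandons everything.

\medskip
\noindent\textbf{Remark~3.} At $\beta=1$, every system that can sustain a positive mean output has at least two terminal values. The output $Y=0$ is terminal with $z=\frac12$. Among steady states with outputs in $\{0,1\}$, one with the largest mean $\mu$ is also terminal, because $z=\mu+\frac12\in[\frac12,\frac32]$. Its value is $\mu^2>0$. This agrees with the multiplicity that \citet{Xia20} observes at $\beta=1$, although we do not claim that these are the two policies found there.

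\section{Discussion and Conclusion}\label{sec:conclusion}

Abandonment makes the mean depend on the policy, and mean-variance policy iteration may then miss the global optimum. For one battery, for reservoirs in series, and for networks with two stores, we have shown that its worst relative loss is exactly $\beta^2\Delta^2$ when $\beta\Delta<1$. A step $\Delta\leq0.1/\beta$ therefore ensures $99\%$ of the optimum from any initial policy, without restarts or exploration. For one battery, a single sweep gives the exact optimum for all weights.

Several questions remain. The example with three stores uses loads that must be served exactly, and we do not know whether a positive guarantee holds when all lower bounds on flows are zero. Charging losses generally violate Assumption~\ref{as:tu} and would require a different rounding argument. It is also open whether an exact algorithm of polynomial complexity exists for two stores.

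\end{document}
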